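# Sampling Shrinkage Posteriors for Every Design and Typical Data: Subexponential Time under a Prior on $R^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous shrinkage priors are often preferred to discrete mixtures on computational grounds, although their poles and heavy tails can make the posterior multimodal. We bound the cost of posterior sampling in linear regression for a class containing the R2-D2, horseshoe and Dirichlet-Laplace priors. The bound holds for every design and allows an arbitrarily strong pole. Accuracy is measured in total variation, averaged over responses drawn from the model, and univariate draws and integrals count as single operations. Given the global parameters, the cost is $\exp(Ch\ell^2)$. Here $\ell$ is logarithmic in the problem size, and $h\ge1$ is such that, on average, at most $h$ local prior scales exceed $h$ standard errors. For the R2-D2 prior with a fixed Beta distribution on $R^2$, standardized predictors and fixed accuracy, this gives $\exp\{O(n^{1/3}\log^2(np))\}$, with $R^2$ and the error variance unknown. The cost is quasi-polynomial when $n$ is at most a polylogarithmic multiple of the prior sparsity, whatever the collinearity.

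## 1 Introduction

We study the Gaussian linear model
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $X$ is a fixed $n\times p$ matrix with columns $X_j$. Given its global parameters, a global-local prior has the form
$$\beta_j\mid V_j\sim N(0,\sigma^2V_j),\qquad V_1,\dots,V_p\text{ independent}.\tag{1}$$
Examples are the horseshoe (Carvalho et al., 2010), the Dirichlet-Laplace prior (Bhattacharya et al., 2015) and the R2-D2 prior (Zhang et al., 2022). The last places a Beta distribution on $R^2$ and divides the explained variance among the predictors by a Dirichlet vector. One purpose of these priors is to avoid a search over $2^p$ models. Whether they do so is not obvious, since a strong pole at the origin behaves much like a point mass.

Existing theory is of two kinds. Gibbs samplers for several shrinkage priors are geometrically ergodic (Pal and Khare, 2014; Johndrow et al., 2020; Hamura, 2025), but this does not by itself control the cost as $n$ and $p$ grow. Quantitative bounds for sparse posteriors restrict the design. Yang et al. (2016) work under conditions that ensure selection consistency. Montanari and Wu (2024) treat isotropic random designs with $n/p$ above a constant. Kumar et al. (2026) treat nearly isometric designs with $n$ large relative to the sparsity. These bounds are polynomial, and hence stronger than ours where they apply.

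Those results leave out strongly correlated predictors, such as the spectra analyzed by Zhang et al. (2022). They also leave out sample sizes at which the support is only partly recoverable. In the latter regime, discrete mixtures are believed to have computationally hard phases even for independent Gaussian predictors (Barbier et al., 2019; Gamarnik and Zadik, 2022).

We prove a bound with no condition on the correlations, on $p/n$, or on the strength of the pole. Up to logarithms, its exponent is an index of the number and size of the strong signals expected under the prior. A fixed prior on $R^2$ keeps this index of order at most $n^{1/3}$, and the index is polylogarithmic at the critical sample size $n\asymp s\log p$ for prior sparsity $s$. The guarantee is an average over $Y$ drawn from the model. It does not cover every $Y$, and it is not polynomial.

Section 2 explains the role of the Dirichlet decomposition. Section 3 states the results, Section 4 describes the sampler, and Section 5 discusses limitations. The Appendix contains the proofs. Throughout, $C$ is an absolute constant that may change from line to line.

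## 2 Motivation

The R2-D2 prior takes $R^2\sim\text{Beta}(a,b)$, $\omega=R^2/(1-R^2)$, $\phi\sim\text{Dir}(a_\pi,\dots,a_\pi)$ and $\lambda_j=\omega\phi_j$. The Laplace kernel of Zhang et al. (2022) corresponds to $V_j=\lambda_j\psi_j$ with independent standard exponential $\psi_j$. The normal kernel (Aguilar and Bürkner, 2023) corresponds to $V_j=\lambda_j$.

Put $s=pa_\pi$. Since $E\sum_j\phi_j^2=(1+a_\pi)/(1+s)$, we regard $s$ as the prior sparsity. We assume $a_\pi\le1$ and $a\le s$, which includes the usual choice $a=s$.

Let $\xi$ be a $\text{Ga}(b,1)$ variable divided by an independent $\text{Beta}(a,s-a)$ variable, the latter being 1 if $a=s$. By the beta-gamma relations, the prior can be written as
$$\lambda_j\mid\xi\sim\text{Ga}(a_\pi,\xi)\text{ independently},\qquad E(\omega\mid\xi)=s/\xi .$$
Given $\xi$, with the normal kernel, $\beta_j$ is a scaled difference of two independent gamma variables. More generally, we call a prior a *gamma sum* if
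$$\beta_j=\sum_{k\in I_j}c_k\gamma_k,\qquad \gamma_k\sim\text{Ga}(a_k,1)\text{ independently},\tag{2}$$
for disjoint finite sets $I_j$ and real numbers $c_k$. These priors satisfy an exact risk identity.

**Proposition 1.** *Let $\sigma=1$, assume (2), and put $m_k=E(\gamma_k\mid Y)$. For every $X$,*
$$E\|X\{\beta-E(\beta\mid Y)\}\|^2=\sum_kE\{(m_k-a_k)\log m_k\}.$$
*In particular, this Bayes risk is at most its value for an orthogonal design with the same column norms.*

The identity suggests why sampling should be feasible. Suppose the posterior split into isolated modes, and we were told which mode contains $\beta$. This information would reduce the left side. It would increase the right side, because $(m-a_k)\log m$ is convex. Yet the identity comes from integration by parts, so it should remain true within isolated modes. The proof of Proposition 4 makes this conflict quantitative.

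## 3 Main Results

### 3.1 General shrinkage priors

We assume that the local variances in (1) are generalized gamma convolutions:

**(A)** $E\exp(-tV_j)=\exp\{-\int\log(1+tv)\,U_j(dv)\}$ for $t\ge0$, where $U_j$ is a measure on $(0,\infty)$ of mass at most 1.

A product of powers of independent gamma variables, with exponents of absolute value at least 1, has such a representation for some $U_j$, possibly with an additive constant (Bondesson, 1992, Chapter 5). Suppose one factor is gamma with shape $u\le1$. Then $E\exp(-tV_j)$ is at least a constant times $t^{-u}$ for large $t$, so the additive constant vanishes and $U_j$ has mass at most $u$.

Thus (A) holds for both R2-D2 kernels given $\xi$, for the horseshoe given its global scale, and for the Dirichlet-Laplace prior. It also holds for normal-gamma and normal-beta prime priors with first shape parameter at most 1.

We count arithmetic operations and *univariate operations*. The latter are draws from, or evaluations of the mass of, a measure $\exp(\alpha t-\alpha't^2)\mu(dt)$. Here $\mu$ is a univariate law constructed from the prior without reference to $Y$. A sampler with output law $Q_Y$ has *error* $E\|Q_Y-\pi(\cdot\mid Y)\|_{\rm TV}$, where $Y$ has its marginal distribution under the model.

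Let $S_j=\|X_j\|V_j^{1/2}$. This is the local prior standard deviation of $\beta_j$ in units of $\sigma/\|X_j\|$.

**Theorem 1.** *Assume (1) and (A), with $\sigma$ known. Let $0<\delta\le1/3$, $h\ge1$ and $B\ge\max(n,p,1/\delta)$ satisfy*
$$\sum_j\Pr(S_j>h)\le h,\qquad \sum_j\Pr(S_j>B)\le\delta.\tag{3}$$
*For every $X$, the posterior of $\beta$ can be sampled with error at most $C\delta$ in $\exp(Ch\log^2B)$ operations.*

The design enters only through its column norms. Table 1 gives some values of $h$.

| Prior | $h$ |
|---|---|
| Any prior satisfying (A) with $\sum_jEV_j\le\bar\omega$ | $(n\bar\omega)^{1/3}$ |
| R2-D2, either kernel, given $s/\xi=\bar\omega$ | $2(n\bar\omega/s)^{1/2}\log B$ |
| Horseshoe with global scale $\tau$ | $(p\tau\sqrt n)^{1/2}$ |

*Table 1: Values satisfying the first condition in (3) when $\|X_j\|^2\le n$. Values below 1 are replaced by 1.*

### 3.2 The R2-D2 prior

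We now let $R^2$ be unknown and take $\sigma^2\sim\text{Inverse-Gamma}(a_1,b_1)$. Choose $\omega_\delta\ge1$ with $\Pr(s/\xi>\omega_\delta)\le\delta$. The variable $s/\xi$ is a variable with mean $a$ divided by a $\text{Ga}(b,1)$ variable. Hence $\omega_\delta$ can be chosen to depend only on $(a,b,\delta)$.

**Theorem 2.** *Take the R2-D2 prior with either kernel, $a_\pi\le1$ and $a\le s=pa_\pi$. Let $0<\delta\le1/3$ and $\ell=\log\{np\,\omega_\delta(1+1/a_1)/\delta\}$. For every $X$ with $\max_j\|X_j\|^2\le n$, the joint posterior of $(\beta,\xi,\sigma^2)$ can be sampled with error at most $C\delta$ in $\exp(Ch\ell^2)$ operations, where*
$$h=\min\Big\{(n\omega_\delta)^{1/3},\ \big(1+\sqrt{n\omega_\delta/s}\big)\ell,\ (1+s)\ell\Big\}.$$

Given the output, the $\lambda_j$ are independent, so a draw of $(R^2,\phi)$ follows.

Fix $a,b,a_1$ and $\delta$. The first term gives the cost $\exp\{O(n^{1/3}\log^2(np))\}$, uniformly in $a_\pi$. The second gives a quasi-polynomial cost whenever $n/s$ is at most polylogarithmic. This includes $n\asymp s\log p$ with $s$ any power of $p$ below one. In that case $a_\pi\to0$, and the pole $|\beta|^{2a_\pi-1}$ approaches the limiting form $1/|\beta|$ emphasized by Zhang et al. (2022).

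### 3.3 The ordinary Gibbs sampler

For a random vector $\Theta\in\mathbb R^p$ and a function $F$ of $(\Theta,Y)$, put
$$\mathcal E(F)=\sum_{j=1}^pE\operatorname{var}(F\mid\Theta_{-j},Y).$$
We say that $(\Theta,Y)$ satisfies $\text{WP}(T,\epsilon)$ if
$$E\operatorname{var}(F\mid Y)\le T\,\mathcal E(F)+\epsilon\qquad\text{whenever }|F|\le1.$$
This is a weak Poincaré inequality (Röckner and Wang, 2001), averaged over $Y$, for the Gibbs sampler that updates one randomly chosen coordinate at a time.

**Theorem 3.** *Take the R2-D2 prior with normal kernel and $a_\pi\le1$, given $(\xi,\sigma)$. For any $X$ and $0<\delta\le1/3$, put $\kappa^2=\max_j\|X_j\|^2/\xi$ and*
$$T=\exp\big[C(1+\kappa^2)\log^2\{np(2+\kappa)/\delta\}\big].$$
*Then $(\beta,Y)$ satisfies $\mathrm{WP}(T,C\delta)$. The algorithm of Section 4.1, with $\Theta=\beta$ and $J=\lceil T\rceil$, has error at most $C\delta$.*

## 4 Posterior Computation

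Let $f$ be the marginal density of $Y$. A *weighted sampler* maps $y$ to a random pair $(\hat\Theta,\hat f)$ with $\hat f\ge0$ and
$$E\{\hat f\chi(\hat\Theta)\}=f(y)\,E\{\chi(\Theta)\mid Y=y\}\quad\text{for all bounded }\chi.\tag{4}$$
Its *discrepancy* is $\int E|\hat f-f(y)|\,dy$. By (4), the error of $\hat\Theta$ as a posterior draw is at most the discrepancy.

### 4.1 Adding one observation at a time

Let $g_i(\cdot\mid\Theta)$ be the density of $Y_i$ given $\Theta$ and $Y_{<i}=(Y_1,\dots,Y_{i-1})$. The following is a single-chain version of sequential Monte Carlo (Chopin, 2002; Dau and Chopin, 2022).

(a) Draw $\Theta$ from the prior, and set $\hat f=1$ and $i=1$.

(b) Starting from $\Theta$, run $J$ single-site Gibbs updates for the posterior given $Y_{<i}$, producing $\Theta^{(1)},\dots,\Theta^{(J)}$.

(c) Multiply $\hat f$ by the average of the weights $g_i(Y_i\mid\Theta^{(l)})$. Select the new $\Theta$ from the $\Theta^{(l)}$ in proportion to these weights.

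(d) Repeat (b) and (c) for $i=2,\dots,n$.

**Proposition 2.** *Let $K,T\ge1$ and $0<\epsilon\le1$. Suppose that, for every $i$, $g_i\le1$, $EY_i^2\le K^2$, and $(\Theta,Y_{<i})$ satisfies $\mathrm{WP}(T,\epsilon)$. If $J\ge pT/\epsilon^2$, this algorithm is a weighted sampler with discrepancy at most $CnK\epsilon^{1/3}$.*

### 4.2 Strong signals and global parameters

Both are handled by importance sampling.

**Proposition 3.** *Suppose that, given a parameter $\vartheta$, there is a weighted sampler with discrepancy at most $C\delta$. Suppose also that, outside a set of prior mass $C\delta$, the values of $\vartheta$ fall into $m$ cells. Assume that within each cell the law of $Y$ varies by at most $C\delta$ in total variation. Then $\lceil m/\delta^2\rceil$ independent runs give a weighted sampler for $(\vartheta,\Theta)$ with discrepancy at most $C\delta$.*

### 4.3 Removing the effect of the pole

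Let $\sigma=1$, $\|X_j\|\le1$ and $0<\eta\le1/(2p)$. For a gamma sum $\beta$, define
$$W=\beta+\sqrt\eta\,Z,\qquad Y=XW+e,\qquad e=e_0+\sqrt L\,X\nu.\tag{5}$$
Here $Z\sim N(0,I_p)$, $e_0\sim N(0,\Sigma)$ with $\Sigma=I-\eta XX^T\succeq I/2$, and $\Pr(\nu_j=l)\propto\exp(-L|l|)$ on the integers. The variables $\beta,Z,e_0,\nu_1,\dots,\nu_p$ are independent.

When $\nu=0$, this is the original model with an auxiliary Gaussian variable, as in Bauerschmidt and Bodineau (2019) and Montanari and Wu (2024). For large $L$, $\Pr(\nu\ne0)\le3p\exp(-L)$. This rare perturbation makes the log likelihood Lipschitz along each column of $X$, so that no bound on the score of the prior is needed.

**Proposition 4.** *Let $B\ge\max(n,p,3)$, $1\le h\le B$ and $\eta=B^{-6}$. Suppose (2) has at most $B$ terms in total, with $a_k\le1$ and $|c_k|\le h$. There is an absolute constant $C_0$ such that, for $L\ge C_0\log B$, the pair $(W,Y)$ in (5) satisfies*
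$$\mathrm{WP}\big(\exp(Ch\sqrt L\log B),\ C/B\big).$$

The proof passes from linear to general functions through a localization scheme in the sense of Chen and Eldan (2022). Huang et al. (2024) used such schemes to obtain weak Poincaré inequalities and annealing guarantees. Our scheme reveals Poisson counts, which preserve the gamma family and reduce its scales.

## 5 Discussion

For data drawn from the model, neither a pole nor collinearity prevents quasi-polynomial sampling under (A), provided $h$ is polylogarithmic. The two parts of the R2-D2 construction play separate roles. The Dirichlet decomposition supplies the gamma structure, and the prior on $R^2$ limits $h$.

We have not shown that the dependence on $h$ is necessary. In particular, the default of Zhang et al. (2022), with $a=s$ and $b=1/2$, concentrates $R^2$ near one when $s$ is large. There $\omega_\delta$ is of order $s$, and Theorem 2 gives only $h=O(\sqrt n\,\ell)$ in general. We do not know whether a quasi-polynomial bound holds at every signal strength. Our constants are far too large to guide run lengths, and Theorem 3 does not cover the usual blocked Gibbs sampler.

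## References

Aguilar, J. E. and Bürkner, P.-C. (2023). Intuitive joint priors for Bayesian linear multilevel models: the R2D2M2 prior. *Electron. J. Stat.* 17.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.

Bhattacharya, A., Pati, D., Pillai, N. S. and Dunson, D. B. (2015). Dirichlet-Laplace priors for optimal shrinkage. *JASA* 110.

Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97.

Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*.

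Chopin, N. (2002). A sequential particle filter method for static models. *Biometrika* 89.

Dau, H.-D. and Chopin, N. (2022). Waste-free sequential Monte Carlo. *JRSS B* 84.

Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.* 50.

Hamura, Y. (2025). Geometric ergodicity of Gibbs algorithms for a normal model with a global-local shrinkage prior. arXiv:2503.00538.

Huang, B., Mohanty, S., Rajaraman, A. and Wu, D. X. (2024). Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.

Johndrow, J., Orenstein, P. and Bhattacharya, A. (2020). Scalable approximate MCMC algorithms for the horseshoe prior. *JMLR* 21.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

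Montanari, A. and Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

Pal, S. and Khare, K. (2014). Geometric ergodicity for Bayesian shrinkage models. *Electron. J. Stat.* 8.

Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* 44.

Zhang, Y. D., Naughton, B. P., Bondell, H. D. and Reich, B. J. (2022). Bayesian regression using a prior on the model fit: the R2-D2 shrinkage prior. *JASA* 117. arXiv:1609.00046.

## Appendix: Technical Details

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable or vector, and use four standard facts.

**(F1)** If $\gamma\sim\text{Ga}(a,1)$, then $E\{\gamma\chi'(\gamma)\}=E\{(\gamma-a)\chi(\gamma)\}$ for smooth $\chi$ when both sides converge absolutely. This is Stein's identity for the gamma law.

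**(F2)** For $|F|\le1$, a change of law of size $t$ in total variation changes any expected conditional variance of $F$ by at most $4t$. Indeed, that quantity is the minimum of $E(F-F')^2$ over functions $|F'|\le1$ of the conditioning variables.

**(F3)** Normal laws with a common covariance $\succeq I/2$ differ in total variation by at most the distance between their means.

**(F4)** If $\Theta$ has independent coordinates, then $\operatorname{var}F\le\sum_jE\operatorname{var}(F\mid\Theta_{-j})$. This is the Efron-Stein inequality.

### Proof of Proposition 1

Let $k\in I_j$. The variable $\log m_k$ has all moments, since it lies between $E(\log\gamma_k\mid Y)$ and $m_k$. Also $\nabla m_k(Y)=\operatorname{cov}(\gamma_k,X\beta\mid Y)$. By (F1) and conditioning on $Y$,
$$E\{(m_k-a_k)\log m_k\}=E\{\gamma_kc_kX_j^T\nabla\log m_k\}=E\{c_kX_j^T\nabla m_k\}.$$
The sum over $k$ is $E\operatorname{tr}\operatorname{cov}(X\beta\mid Y)$, which proves the identity.

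By Jensen's inequality, no term decreases when $m_k$ is replaced by $E(\gamma_k\mid Y,\beta_{-j})$. The latter has the law of the posterior mean under an orthogonal design with the same column norms. ∎

### Proof of Proposition 2

Gibbs updates preserve (4), and step (c) multiplies both sides by the next likelihood factor. Hence (4) holds at every stage by induction.

Let $\hat f_i$ and $f_i$ be the estimated and true marginal densities after $i$ observations. Write $\bar g(y)$ for the average weight in (c) when $Y_i=y$, and put $g^*(y)=E\{g_i(y\mid\Theta)\mid Y_{<i}\}$. Then
$$|\hat f_i-f_i|\le\hat f_{i-1}|\bar g-g^*|+|\hat f_{i-1}-f_{i-1}|\,g^*.$$
By (4), stage $i$ adds at most $\int E|\bar g(y)-g^*(y)|\,dy$ to the discrepancy, where the chain is now stationary.

Let $P$ be the Gibbs operator. It is an average of orthogonal projections, so $0\preceq P\preceq I$, and $\mathcal E(F)=pE\{F(I-P)F\}$. Take $F=P^tg_i(y\mid\cdot)$ with $t=\lceil pT/\epsilon\rceil$. The spectral theorem gives $\mathcal E(F)\le p/(2t)$, so $E\operatorname{var}(F\mid Y_{<i})\le2\epsilon$. This bounds the expected autocovariance of the weights at every lag of at least $2t$. Therefore
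$$E\{\bar g(y)-g^*(y)\}^2\le2\epsilon+4t/J\le10\epsilon.$$
The integral over $|y|\le K\epsilon^{-1/6}$ is at most $CK\epsilon^{1/3}$. The remaining part is at most $2\Pr(|Y_i|>K\epsilon^{-1/6})\le2\epsilon^{1/3}$. ∎

### Proof of Proposition 3

Draw $\vartheta_1,\dots,\vartheta_N$ from the prior, with $N=\lceil m/\delta^2\rceil$, and run the sampler for each. Return the average weight and one output selected in proportion to its weight. Property (4) is immediate.

Let $f_\vartheta$ be the density of $Y$ given $\vartheta$. The discrepancy is at most
$$C\delta+E\int\Big|N^{-1}\sum_lf_{\vartheta_l}-f\Big|.$$
Treat the exceptional set as one more cell, and replace each $f_\vartheta$ by its prior average over its cell. This changes the bound by at most $C\delta$. What remains is at most the expected $\ell_1$ error of the empirical cell frequencies, which is at most $\{(m+1)/N\}^{1/2}$. ∎

### Proof of Proposition 4

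Put $\Lambda=2h\sqrt L\ge2$ and $\iota=\|\sqrt LX\nu\|_2$. For $C_0$ large, $\iota\le\exp(-L/4)$. The main step is the following lemma, in which the shapes $a_k>0$ are arbitrary.

**Lemma 1.** *Let $A=1+\sum_k(1+a_k)$ and $m_k=E(\gamma_k\mid Y)$. For $T\ge1$ and any function $|F|\le1$ of $(W,Y)$,*
$$\sum_kE\frac{\operatorname{cov}(F,\gamma_k\mid Y)^2}{m_k}\le CBA\big\{T^{-1/(2\Lambda)}+\iota+T\,\mathcal E(F)^{1/2}\big\}.$$

*Proof.* **Step 1: scores.** Let $\varphi$ be the density of $e$, and put
$$r=-\nabla\log\varphi(e)=\Sigma^{-1}E(e_0\mid e),\qquad r_j=X_j^Tr.$$
Since $X_j^T\Sigma^{-1}X_j\le2$, we have $\|r_j\|_2\le\sqrt2$. Jensen's inequality gives
$$\frac{\varphi(e-tX_j)}{\varphi(e)}=E\big\{\exp(tX_j^T\Sigma^{-1}e_0-t^2X_j^T\Sigma^{-1}X_j/2)\mid e\big\}\ge\exp(tr_j-t^2).$$
For $t=\pm\sqrt L$, the left side is at most $\exp(L)$ by the definition of $\nu$. Hence $|r_j|\le2\sqrt L$ everywhere, and $\zeta_k=c_kr_j$ satisfies $|\zeta_k|\le\Lambda$ for $k\in I_j$.

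Let $\mu_j$ be the density of $W_j$, and put $\rho_j=-(\log\mu_j)'(W_j)$ and $z_k=E(\gamma_k\mid W_j)=E(\gamma_k\mid W,Y)$. Since $\eta\rho_j=E(\sqrt\eta Z_j\mid W_j)$,
$$W_j=\sum_{k\in I_j}c_kz_k+\eta\rho_j,\qquad\|\rho_j\|_2\le\eta^{-1/2}.\tag{6}$$
By (F1), $c_k(z_k\mu_j)'=-(z_k-a_k)\mu_j$.

The density of $(W,Y)$ is $\pi(w,y)=\varphi(y-Xw)\prod_j\mu_j(w_j)$. With $d_k=\zeta_kz_k-(z_k-a_k)$, it follows that
$$\partial_{w_j}\pi=(r_j-\rho_j)\pi,\qquad c_k\partial_{w_j}(z_k\pi)=d_k\pi.$$
Write $E_j=E(\cdot\mid W_{-j},Y)$. Integrating over $w_j$ gives
$$E_j(r_j-\rho_j)=0,\qquad E_jd_k=0.\tag{7}$$
We also have $\|d_k\|_2\le(\Lambda+1)(1+a_k)$.

Let $\mathcal L=\sum_j(E_j-I)$, so that $\mathcal E(u)=-E(u\mathcal Lu)$. Put
$$G=(I-T\mathcal L)^{-1},\qquad H=G-E(\cdot\mid Y).$$
The operator $G$ is a geometric mixture of powers of the Gibbs operator. It therefore preserves positivity and conditional expectations given $Y$, and contracts every $L^q$. On $L^2$, the operator $H$ is self-adjoint and annihilates functions of $Y$. The spectral theorem gives $0\preceq H\preceq I$ and $\mathcal E(H\chi)\le\|\chi\|_2^2/T$.

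**Step 2: a variational problem.** Fix $k\in I_j$, and drop the index $k$ from $z,m,a,c,d,\zeta$. The variables $z,m,\log z,\log m$ have all moments, as in Proposition 1. Define
$$D_k(T)=\sup_{0\le u\in L^2}\Big[E\{z\log(u^2/m)-u^2+m\}-2T\mathcal E(u)\Big],\tag{8}$$
where $u$ is a function of $(W,Y)$. The function $D_k$ is convex in $T$. Taking $u^2=m$ for the lower bound and maximizing pointwise for the upper bound,
$$0\le D_k(T)\le E\{z\log(z/m)\}\le E\{\gamma_k\log(\gamma_k/a)\}\le a\log(1+1/a)\le1.$$

The objective in (8) is concave, is upper semicontinuous by Fatou's lemma, and tends to $-\infty$ as $\|u\|_2\to\infty$. It therefore has a maximizer $u$, which is positive almost surely. Put
$$M=u^2,\qquad q=2T\sum_i(u-E_iu)^2,\qquad Q=Eq=2T\mathcal E(u).$$
Since $-2\mathcal E(u)$ is a subgradient of $D_k$ at $T$, we have $Q=-TD_k'(T)$ for almost every $T$.

Perturbing $u$ to $u(1+t\chi)$ with $\chi$ bounded gives
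$$z=M-2Tu\mathcal Lu.\tag{9}$$
We draw three consequences.

First, taking expectations gives $E(z-M)=Q$. Hence $D_k(T)=E\{z\log(M/m)\}$.

Second, $2u\mathcal Lu\le\mathcal LM$, so $z\ge(I-T\mathcal L)M$. Applying $G$,
$$M\le Gz,\qquad E|Gz-M|=Q,\qquad E(M\mid Y)\le m.\tag{10}$$
Equation (9) also gives $M\ge z/(1+2Tp)$, so $\log M$ has all moments.

Third, dividing (9) by $M$ gives $2T\sum_iE(E_iu/u-1)\le1$. Let $u'$ be a conditionally independent copy of $u$ given $(W_{-i},Y)$. Then
$$E(E_iu/u-1)=E\{\cosh(\log u'-\log u)-1\}\ge E\operatorname{var}(\log u\mid W_{-i},Y).$$
Thus $\mathcal E(\log M)\le2/T$. By (7) and the Cauchy-Schwarz inequality,
$$|E(d\log M)|\le3\Lambda(1+a)T^{-1/2}.\tag{11}$$

**Step 3: shifting the response.** Put $u_t(w,y)=u(w,y+tcX_j)$ and $\Phi=z\log M-M-q$. The same shift of $E_iu$ is still a function of $(w_{-i},y)$, so
$$2T\mathcal E(u_t)\le Eq(W,Y+tcX_j).$$
Also, $z$ does not depend on $y$. The optimality of $u$ therefore implies that $E\Phi(W,Y+tcX_j)$ is largest at $t=0$.

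This expectation equals $E\{\Phi\,\varphi(e-tcX_j)/\varphi(e)\}$. The logarithm of the ratio is $\Lambda$-Lipschitz in $t$, which shows that $u_t\in L^2$ and justifies differentiation. We obtain $E(\zeta\Phi)=0$, that is,
$$E\{\zeta(M+q)\}=E\{(z-a)\log M\}+E(d\log M).\tag{12}$$

The function $m$ maximizes $E(z\log m'-m')$ over positive functions $m'$ of $Y$, and $E(d\log m)=0$ by (7). The same shift argument gives
$$E(\zeta m)=E\{(m-a)\log m\}.$$
By (10) and Jensen's inequality, $E\log M\le E\log m$. Hence
$$E\{(z-a)\log M\}\ge D_k(T)+E(\zeta m).$$
By (10) again, $E(\zeta Gz)\ge E\{\zeta(M+q)\}-2\Lambda Q$. Combining these bounds with (11) and (12), for almost every $T$,
$$E(\zeta_kHz_k)\ge D_k(T)+2\Lambda TD_k'(T)-3\Lambda(1+a_k)T^{-1/2}.\tag{13}$$

**Step 4: summing over $k$.** By (6) and $XW=Y-e$,
$$\sum_kE(\zeta_kHz_k)=-E(r^THe)-\eta\sum_jE(r_jH\rho_j).$$
We have $r=\Sigma^{-1}\{e-E(\sqrt LX\nu\mid e)\}$ and $E(e^T\Sigma^{-1}He)\ge0$. The first term is therefore at most $2\iota\|e\|_2\le4\iota\sqrt n$.

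For the second term, $E(\rho_jH\rho_j)\ge0$ and (7) give
$$-\eta E(r_jH\rho_j)\le\eta\|r_j-\rho_j\|_2\,\mathcal E(H\rho_j)^{1/2}\le3T^{-1/2}.$$
With $D=\sum_kD_k$, inequality (13) now yields
$$D(T)+2\Lambda TD'(T)\le3(\Lambda A+p)T^{-1/2}+4\iota\sqrt n.$$
Put $\alpha=1/(2\Lambda)\le1/4$. Multiplied by $\alpha T^{\alpha-1}$, the left side becomes $(T^\alpha D)'$. The convex function $D$ is locally Lipschitz and $D(1)\le A$, so integration from 1 gives
$$D(T)\le(7A+3p)T^{-\alpha}+4\iota\sqrt n.\tag{14}$$

**Step 5: covariances.** Let $\bar F=F-E(F\mid Y)$, $v=\operatorname{cov}(F,\gamma_k\mid Y)=E(z\bar F\mid Y)$ and $t=v/(9m)$. Since $|\bar F|\le2$, we have $|t|\le1/4$. Insert $u=\sqrt m(1+t\bar F)$ in (8).

Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the first expectation in (8) is at least
$$E(2tv-9t^2m)=E(v^2/m)/9.$$
With $\Gamma=\sum_i(F-E_iF)^2\le4p$, we also have
$$\mathcal E(u)\le E(m\Gamma)\le(1+a)\{4p\,\mathcal E(F)\}^{1/2}.$$
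Thus $E(v^2/m)\le9D_k(T)+CT(1+a)\{p\,\mathcal E(F)\}^{1/2}$. Summing over $k$ and applying (14) proves the lemma. ∎

We return to Proposition 4. Given all the variables in (5), let $N_k(t)$ be independent Poisson processes with rates $\gamma_k$. Write $E_t$ and $\operatorname{cov}_t$ for conditioning on $Y$ and the processes up to time $t$, for which the vector $N(t)$ is sufficient. Put $v(t)=E\operatorname{var}\{F\mid Y,N(t)\}$.

The bounded martingale $E_tF$ is smooth between jumps. When $N_k$ jumps, which happens at rate $E_t\gamma_k$, it changes by $\operatorname{cov}_t(F,\gamma_k)/E_t\gamma_k$. Taking its expected quadratic variation,
$$v(0)-v(t_1)=\int_0^{t_1}\sum_kE\frac{\operatorname{cov}_t(F,\gamma_k)^2}{E_t\gamma_k}\,dt.$$

Given $N(t)$, the variables $(1+t)\gamma_k$ are independent $\text{Ga}\{a_k+N_k(t),1\}$. The conditional model is therefore again of the form (5), with coefficients $c_k/(1+t)$, and Lemma 1 applies with the same $\Lambda$. Returning from $(1+t)\gamma_k$ to $\gamma_k$ only reduces the bound.

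Take $t_1=B^8$. For $t\le t_1$, the conditional value of $A$ has second moment at most $B^C$. The conditional value of $\mathcal E(F)$ has mean at most $\mathcal E(F)$, since further conditioning reduces expected variances. By the Cauchy-Schwarz inequality, for an absolute constant $C_1$ that does not depend on $C_0$,
$$v(0)-v(t_1)\le B^{C_1}\big\{T^{-1/(2\Lambda)}+\iota+T\mathcal E(F)^{1/2}\big\}.\tag{15}$$

It remains to bound $v(t_1)$. Given $N(t_1)$, the coordinates of $W$ are independent. With $\bar W=E\{W\mid N(t_1)\}$,
$$E\|X(W-\bar W)\|^2\le p\eta+\sum_k\frac{c_k^2a_k}{1+t_1}\le2B^{-5}.$$
By (F3), replacing $Y$ with $X\bar W+e$ changes the law of $\{N(t_1),W,Y\}$ by at most $\sqrt2B^{-5/2}$. After this replacement, $W$ has independent coordinates given $\{N(t_1),Y\}$. Thus (F4) and (F2) give $v(t_1)\le\mathcal E(F)+C/B$.

In (15), take $T=B^{2\Lambda(C_1+1)}$, and take $C_0$ large enough that $B^{C_1}\iota\le1/B$. The inequality
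$$B^{C_1}T\mathcal E(F)^{1/2}\le B^{-1}+B^{2C_1+1}T^2\mathcal E(F)$$
completes the proof. ∎

### Proof of Theorem 1

Coefficients of zero columns can be drawn from the prior. Rescaling the others, we may assume $\sigma=1$ and $\|X_j\|=1$, so that $V_j=S_j^2$. Since $h=p$ always satisfies (3), we may assume $h\le p$. Write $\ell=\log B$.

**Step 1: splitting the prior.** For $0\le v'\le v$,
$$\log\frac{1+tv}{1+tv'}=\int_0^\infty\{1-\exp(-tx)\}\frac{\exp(-x/v)-\exp(-x/v')}{x}\,dx.$$
This is the Laplace exponent of a nonnegative infinitely divisible variable with mean $v-v'$. Moving mass of $U_j$ downward therefore splits off an independent nonnegative summand.

Let $V_j''$ correspond to the restriction of $U_j$ to $(h^2,\infty)$. Round the rest of $U_j$ down to multiples of $B^{-5}$, and let $V_j'$ correspond to the result. Then
$$V_j=V_j'+V_j''+\Delta_j$$
in law, with independent nonnegative summands and $E\Delta_j\le B^{-5}$.

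Accordingly, $\beta=\beta'+\beta''$ with independent parts whose local variances are $V_j'$ and $V_j''+\Delta_j$. A normal variable with variance $v\,\text{Ga}(u,1)$ is $\sqrt{v/2}$ times the difference of two independent $\text{Ga}(u,1)$ variables. Hence $\beta'$ is a gamma sum with at most $B^9$ terms, $a_k\le1$, $|c_k|\le h$ and $\operatorname{var}\beta_j'\le h^2$.

**Step 2: sampling given $\beta''$.** Subtract $X\beta''$ from the response, and consider (5) for $\beta'$. Apply Proposition 4 with $B^{12}$ in place of $B$ and $L=12C_0\ell$. Every initial set of rows gives a model of the same form. Hence each $(W,Y_{<i})$ satisfies $\text{WP}(T,CB^{-12})$ with $\log T=Ch\ell^{3/2}$. For $i=1$ this follows from (F4).

By Markov's inequality applied to $\exp(L\|\nu\|_1/2)$, we have $\Pr(\|\nu\|_1>k)\le2\exp(-Lk/2)$. For $k=\lceil Ch\sqrt\ell\rceil$ with $C$ large, this is at most $(pTB^{12})^{-1}$. Condition $\nu$ on $\|\nu\|_1\le k$. By (F2), the inequalities $\text{WP}(T,CB^{-12})$ persist.

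The noise is now a mixture of at most $(2p+1)^k=\exp(Ch\ell^{3/2})$ normal laws. A weight $g_i$ or a Gibbs update of $W_j$ therefore costs $\exp(Ch\ell^{3/2})$ operations. Each $g_i$ is a mixture of normal densities with variance at least $1/2$, so $g_i\le1$. Also $EY_i^2\le3+ph^2\le B^4$.

Proposition 2 gives a weighted sampler for $W$ with discrepancy at most $CnB^2B^{-4}\le C\delta$, at cost $\exp(Ch\ell^{3/2})$. Since $\beta'$ is independent of $Y$ given $W$, drawing each $\beta_j'$ given $W_j$ turns it into a weighted sampler for $\beta'$.

**Step 3: covering the values of $\beta''$.** Let $u_j=U_j(h^2,\infty)\le1$. By Step 1, $V_j''$ stochastically dominates $h^2\,\text{Ga}(u_j,1)$. Since $1/\Gamma(u)\ge u$ for $0<u\le1$,
$$\Pr(V_j>h^2)\ge u_j\int_1^\infty x^{-1}\exp(-x)\,dx\ge u_j/5.$$
Thus $\sum_ju_j\le5h$ by (3). From $\log(1+B^5v)\le8\ell+\log(1+v/B^3)$, we get
$$\Pr(V_j''>B^{-5})\le2\{1-E\exp(-B^5V_j'')\}\le2\{8\ell u_j+\Pr(V_j>B^2)+1/B\}.$$
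These probabilities sum to at most $Ch\ell$.

Let $\mathcal J=\{j:V_j''>B^{-5}\}$. Outside an event of probability $C\delta$, the following hold.

- $|\mathcal J|\le Ch\ell$, by Chernoff's bound.
- $\max_j|\beta_j''|\le B^2$, by (3) and Chebyshev's inequality.
- The coordinates of $\beta''$ outside $\mathcal J$ have norm at most $\delta/\sqrt p$, since their expected squared norm is at most $2pB^{-5}$.

On this event, $\beta''$ is within $2\delta/\sqrt p$ of a vector with at most $Ch\ell$ nonzero entries, each a multiple of $\delta/p$ in $[-B^2,B^2]$. There are at most $\exp(Ch\ell^2)$ such vectors, and we use them to define cells. Since $\|X\|_{\rm op}\le\sqrt p$, (F3) shows that the law of $Y$ varies by at most $4\delta$ within a cell.

Proposition 3 with $\vartheta=\beta''$ now gives a weighted sampler for $\beta$, with discrepancy $C\delta$ and cost $\exp(Ch\ell^2)$, in the model with extra noise $\sqrt LX\nu$. The law of $(\beta,Y)$ in that model is within $\Pr(\nu\ne0)\le\delta$ of the original law. The error of a sampler is the total variation distance between the joint laws of $(\hat\beta,Y)$ and $(\beta,Y)$. It therefore increases by at most $2\delta$ in the original model. ∎

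### Proof of Theorem 2

Conditioning the prior on $s/\xi\le\omega_\delta$ changes the error by at most $2\delta$. Given such a $\xi$,
$$S_j^2\le t\gamma_j\psi_j,\qquad t=n\omega_\delta/s,\qquad\gamma_j\sim\text{Ga}(a_\pi,1),$$
where $\psi_j=1$ for the normal kernel. We check (3) with $B=\exp(\ell)$.

- Since $\sum_jES_j^2\le n\omega_\delta$, Markov's inequality gives the second condition. It also gives the first with $h=(n\omega_\delta)^{1/3}$.
- Since $a_\pi\le1$, we have $\Pr(\gamma_j\psi_j>4\ell^2)\le2B^{-2}$. Hence $h=\max(1,2\ell\sqrt t)$ is admissible.
- By Jensen's inequality, $E\exp(-t\gamma_j\psi_j)\ge(1+t)^{-a_\pi}$. Hence $\sum_j\Pr(S_j>1)\le2s\log(1+t)$, and $h=C(1+s)\ell$ is admissible.

For each $(\xi,\sigma)$, the proof of Theorem 1 thus supplies a weighted sampler with discrepancy $C\delta$ and cost $\exp(Ch\ell^2)$, for a model within $\delta$ of the original one.

Given $(\xi,\sigma)$, we have $Y=\sigma\{(s/\xi)^{1/2}X\beta^\circ+Z^\circ\}$. Here $Z^\circ\sim N(0,I_n)$, the law of $\beta^\circ$ is free of $(\xi,\sigma)$, and $E\|X\beta^\circ\|^2\le n$. By (F3), the law of $Y$ is $\sqrt n$-Lipschitz in total variation as a function of $(s/\xi)^{1/2}\in[0,\sqrt{\omega_\delta}]$. It is $C\sqrt n$-Lipschitz in $\log\sigma$, because $Y$ is centered normal given the local variances.

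By Chebyshev's inequality, $\log\sigma$ lies with probability at least $1-\delta$ in an interval of length $C(1+1/a_1)/\sqrt\delta$. Hence Proposition 3 applies to $\vartheta=(\xi,\sigma)$ with at most $B^C$ cells. We return to the original model as in Theorem 1. ∎

The first two calculations in this proof give the first two rows of Table 1. The third row follows from the half-Cauchy bound $\Pr(S_j>h)\le\tau\sqrt n/h$.

### Proof of Theorem 3

Rescale as in Theorem 1. The prior is then a gamma sum with $2p$ terms and $|c_k|\le h=1+\kappa$. Put $B=np(2+\kappa)/\delta$ and $\ell=\log B$.

Apply Proposition 4 with $B^{12}$ in place of $B$ and $L=C_2h^2\ell^2$. It gives $\text{WP}(T',CB^{-12})$ with $\log T'=C\sqrt{C_2}\,h^2\ell^2$. For $C_2$ large,
$$pT'\Pr(\nu\ne0)\le3p^2T'\exp(-L)\le B^{-12}.$$
By (F2), $(W,Y)$ satisfies $\text{WP}(T',CB^{-12})$ in the original model, where $\nu=0$.

Let $|F|\le1$ be a function of $(\beta,Y)$, and put $\tilde F=E(F\mid W,Y)$. Write $\mathcal E_\beta$ and $\mathcal E_W$ for the two versions of $\mathcal E$. Given $(W,Y)$, the $\beta_j$ are independent, and the law of $\beta_j$ depends only on $W_j$. By (F4),
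$$E\operatorname{var}(F\mid W,Y)\le\mathcal E_\beta(F).$$
Moreover, $E\{E(F\mid\beta_{-j},Y)\mid W,Y\}$ is a function of $(W_{-j},Y)$. Jensen's inequality therefore gives $\mathcal E_W(\tilde F)\le\mathcal E_\beta(F)$. Consequently,
$$E\operatorname{var}(F\mid Y)=E\operatorname{var}(F\mid W,Y)+E\operatorname{var}(\tilde F\mid Y)\le(1+T')\mathcal E_\beta(F)+CB^{-12}.$$
This is the first claim. The same argument applies to every initial set of rows, and $EY_i^2\le1+p\kappa^2\le B^4$. Proposition 2 gives the second claim. ∎
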